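# How many descents? Exact limits on multiple descent for linear regression with random projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares regression on a growing number of random projections has a double descent curve with a known high-dimensional limit. We ask how many descents this curve can have before the interpolation threshold. Counting rises and falls of the test error by a factor larger than $r$, we show that $D$ descents are possible with condition number $K$ if and only if $(2D-1)M(r)<M(K)$, where $M$ is a ratio of two arithmetic-geometric means. The extremal problems come from Zolotarev's rational functions. For example, triple descent with swings larger than a factor of two is possible exactly when $K>774.97\ldots$ We also show that, whatever the spectrum, the curve never has more descents than the spectral profile of the target.

## 1 Introduction

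The name "double descent" describes a shape: the test error draws a single U, diverges at the interpolation threshold, and then decreases [4]. Bach [3] exhibited this shape for a fixed linear prediction problem fitted on $m$ random projections, and gave explicit limits for the bias and the variance. His formulas show that there is exactly one descent after the threshold. Before the threshold, he observed a U for some problems and an increasing curve for others. Whether anything else can happen there was not considered.

Additional descents are known in other settings. They appear along the sample size when the covariance has separated scales [5, 12, 15]. They appear along the model size when the law of each new feature is chosen for that purpose [8], when several families of random features are combined [13], or when the data have heterogeneous covariance scales [14]. These works construct curves with many descents. In the other direction, [18] gives conditions for the cross-validation loss of ridge regression to be quasi-convex in the penalty. We know of no earlier bound on the number of descents for random projections.

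We show that extra descents do occur in the model of [3], and we determine what they require of the target, the noise and the covariance. Sections 2 and 3 contain the set-up and the tools. The results are the following.

- In Section 4, we show that the curve has at most as many descents as the signal energy per eigendirection, read from the largest eigenvalue to the smallest. Gaps in the spectrum alone cannot create a second valley. We also find the exact signal-to-noise ratio needed for $D$ descents.
- In Section 5, we prove the main result (Prop. 6), the exact condition number needed for $D$ descents of a prescribed depth. Their maximal number grows like $\log K$. Without a depth requirement, it grows like $\sqrt K$ at a fixed ratio $d/n$.
- In Section 6, we transfer the bounds to large finite samples with Gaussian inputs. Section 7 gives numerical values.

## 2 The limiting risk curve

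We observe $y=X\theta_*+\varepsilon\in\mathbb R^n$, where $X\in\mathbb R^{n\times d}$ and the noise is i.i.d., centered, independent of everything else, with variance $\sigma^2$. Given $S\in\mathbb R^{d\times m}$, the estimator is $\hat\theta=S(XS)^+y$. Its test error is $\sigma^2+(\hat\theta-\theta_*)^\top\Sigma(\hat\theta-\theta_*)$. We work in the framework of [3], with $d>n$ so that interpolation is reached.

- **(A1)** $X=Z\Sigma^{1/2}$, where $Z$ and $S$ are independent and have i.i.d. centered sub-Gaussian entries of unit variance.
- **(A2)** $n\to\infty$, with $d/n\to\gamma>1$ and $m/n\to\delta$.
- **(A3)** The eigenvalues $s_i$ of $\Sigma$ lie in $[1,K]$, with $K>1$, and their empirical distribution converges to $\mu$.
- **(A4)** With $v_i$ the corresponding unit eigenvectors, the measure with masses $s_i(v_i^\top\theta_*)^2$ at the points $s_i$ converges to a finite measure $\rho$, of total mass $|\rho|$.

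The lower bound $1$ is a normalization, so $K$ bounds the condition number. A *problem* is a quadruple $(\gamma,\mu,\rho,\sigma^2)$ with $\sigma^2+|\rho|>0$. Every pair $(\mu,\rho)$ on $[1,K]$ can occur, since $o(d)$ eigenvalues may be placed freely.

For $\delta\in(0,1]$, define $\kappa_\delta>0$ by $\gamma\int\frac{s}{s+\kappa_\delta}d\mu(s)=\delta$, and let $\kappa_0=\infty$. By [3, Prop. 4], for $\delta\in(0,1)$ the test error averaged over the noise converges almost surely to
$$
E(\delta)=\frac{\sigma^2+L(\delta)}{1-\delta},\qquad L(\delta)=\int\frac{\kappa_\delta}{s+\kappa_\delta}\,d\rho(s).\tag{1}
$$
For $\delta>1$, the limit is a constant plus $(\sigma^2+L(1))/(\delta-1)$, which is decreasing. We therefore study $E$ on $[0,1)$. It is continuous and tends to $+\infty$ at $1$. When $\sigma=0$, it is the bias term.

**Counting descents.** Let $r\ge1$, and let $f\ge0$ be a function on an ordered set. We write $N_r(f)$ for the supremum of the integers $D$ for which there are points $u_1<u_1'<\dots<u_D<u_D'$ with
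$$
f(u_j)>r f(u_j')\quad(j\le D),\qquad f(u_{j+1})>r f(u_j')\quad(j<D).
$$
Thus $N_1(E)$ counts all intervals of decrease before the threshold. Double descent is $N_1(E)=1$, and triple descent is $N_1(E)=2$.

## 3 Tools from approximation theory

### 3.1 A ratio of two Stieltjes transforms

Let $c=\kappa_1$ be the self-induced regularization at the threshold. The variable $x=\kappa_\delta-c$ decreases from $\infty$ to $0$ as $\delta$ goes from $0$ to $1$. Put $d\tilde\mu=\gamma\frac{s}{s+c}d\mu$, which is a probability measure, and $d\tilde\rho=\frac{s}{s+c}d\rho$. The identity $\frac{c+x}{s+c+x}-\frac{c}{s+c}=\frac{s}{s+c}\cdot\frac{x}{s+c+x}$ gives $E=g(x)/h(x)$, with
$$
g(x)=\sigma^2+L=g_0+\int\frac{x\,d\tilde\rho(s)}{s+c+x},\qquad h(x)=1-\delta=\int\frac{x\,d\tilde\mu(s)}{s+c+x},\tag{2}
$$
$$
g_0=\sigma^2+c\int\frac{d\tilde\rho(s)}{s},\qquad \gamma=1+c\int\frac{d\tilde\mu(s)}{s}.\tag{3}
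$$
In particular $c\ge\gamma-1$. Conversely, any $c>0$, $\sigma^2\ge0$, probability measure $\tilde\mu$ and finite measure $\tilde\rho$ on $[1,K]$ with $g_0>0$ define a problem through these formulas.

The next statement is an instance of the exponential representation of Pick functions [2].

**Proposition 1.** *There is a measurable $\xi:(0,K+c)\to[-1,1]$, nonnegative on $(0,1+c)$ and equal to $1$ on $(0,c)$, such that for all $x>0$,*
$$
\log\frac{g(x)}{h(x)}=\log E(0)+\int_0^{K+c}\frac{\xi(t)}{t+x}\,dt.\tag{4}
$$

**Proof.** Suppose first that both measures have finite support. Then $g$ and $h$ have the form $f(x)=f_0+\sum_{j=1}^p\omega_j\frac{x}{t_j+x}$, with $f_0\ge0$, $\omega_j>0$ and $1+c\le t_1<\dots<t_p\le K+c$. Such a function increases from $-\infty$ to $+\infty$ between consecutive poles, and from $-\infty$ to $f_0$ on $(-t_1,0]$. Its zeros $-z_j$ thus satisfy $0\le z_1<t_1<z_2<\dots<z_p<t_p$. Hence
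$$
f(x)=f(\infty)\prod_j\frac{x+z_j}{x+t_j}=f(\infty)\exp\Big(-\int\frac{\xi_f(t)}{t+x}dt\Big),
$$
where $\xi_f$ is the indicator of $\bigcup_j(z_j,t_j)$.

For $h$, we have $z_1=0$, so $\xi_h=1$ on $(0,1+c)$. For $g$, we have $g(-c)=\sigma^2\ge0$, so $\xi_g=0$ on $(0,c)$. We take $\xi=\xi_h-\xi_g$.

In general, we approximate $\tilde\mu$ and $\tilde\rho$ weakly by finitely supported measures, with $c$ and $\sigma^2$ fixed, and take a weak-$*$ limit point of the functions $\xi$. ∎

### 3.2 Averaging does not create oscillations

A *zigzag* is a sequence $b_1,\dots,b_k$, $k\ge2$, whose increments strictly alternate in sign, so that its terms are alternately high and low. A function $f$ *follows* it if there are points $w_1<\dots<w_k$ with $f(w_j)>b_j$ at the high terms and $f(w_j)<b_j$ at the low terms.

We have $N_r(f)\ge D$ exactly when $f$ follows a positive zigzag of length $2D$ that ends low and whose neighboring terms differ by factors larger than $r$. Since the inequalities are strict, a zigzag followed by a pointwise limit is eventually followed by the approximating functions.

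Let $\Lambda$ be a logistic random variable, so that $\mathbb P(\Lambda\le u)=1/(1+e^{-u})$. We need a form of the variation-diminishing property of its density [11, 17] that keeps track of levels, in the spirit of corner cutting [9].

**Proposition 2.**

*(i) Let $\bar f(u)$ be the average of $f$ over $\{w\le u\}$ for a positive measure $\omega$, assumed well defined for all real $u$. If $\bar f$ follows a zigzag, so does the restriction of $f$ to any set of full $\omega$-measure. The same holds for averages over $\{w\ge u\}$.*

*(ii) Let $G,H$ be bounded measurable functions on $\mathbb R$ with $\inf H>0$. If $u\mapsto\mathbb E\,G(u+\Lambda)/\mathbb E\,H(u+\Lambda)$ follows a zigzag, so does $G/H$.*

**Proof.** (i) For $j\ge2$, $\bar f(w_j)$ is a convex combination of $\bar f(w_{j-1})$ and the average of $f$ over $(w_{j-1},w_j]$. If $b_j$ is high, then $\bar f(w_j)>b_j>b_{j-1}>\bar f(w_{j-1})$. Hence $f>b_j$ on a subset of $(w_{j-1},w_j]$ of positive measure. Low terms are symmetric, and for $j=1$ we use $\{w\le w_1\}$. Reversing the order gives the second claim.

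(ii) Let $e_l,e_l'$ be independent standard exponential variables, and let $\Lambda_N=\sum_{l\le N}(e_l-e_l')/l$. Its characteristic function $\prod_{l\le N}(1+t^2/l^2)^{-1}$ tends to $\pi t/\sinh(\pi t)$, which is that of $\Lambda$. These functions are dominated by $(1+t^2)^{-1}$, so the densities converge pointwise, and hence in $L^1$. The zigzag is therefore still followed with $\Lambda_N$ in place of $\Lambda$, for large $N$.

The ratio $\mathbb E\,G(u\pm e_l/l)/\mathbb E\,H(u\pm e_l/l)$ is a one-sided average of $G/H$ for the measure $H(w)e^{\mp lw}dw$. Applying (i) $2N$ times concludes the proof. ∎

### 3.3 Zolotarev's rational functions

With $\mathrm{AGM}$ the arithmetic-geometric mean, define
$$
M(t)=\frac{\mathrm{AGM}(\sqrt t,\sqrt{t-1})}{\mathrm{AGM}(\sqrt t,1)},\qquad t>1.\tag{5}
$$
This is a continuous increasing bijection from $(1,\infty)$ onto $(0,\infty)$. It satisfies $M(2)=1$ and $\pi M(t)=\log(16t)+o(1)$ as $t\to\infty$. The following result is due to Zolotarev (see [1, Chapter 9]). Appendix A.1 proves it in this normalization.

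**Proposition 3.** *Let $0<A<B$, let $j$ be a positive odd integer, and define $\bar r$ by $jM(\bar r)=M(B/A)$. There are points $B=t_0>t_1>\dots>t_j=A$ such that*
$$
F(x)=\prod_{i=1}^{j}\Big(\frac{x+t_{i-1}}{x+t_i}\Big)^{(-1)^{i-1}}
$$
*travels monotonically $j$ times between $1$ and $\bar r$ as $x$ decreases from $\infty$ to $0$. It starts at $F(\infty)=1$ and ends at $F(0)=\bar r$.*

## 4 The role of the target and of the noise

Suppose that $d\rho=\gamma\,a\,d\mu$ for a function $a\ge0$ on the support of $\mu$. We call $a$ the *target profile*, and we always read it from the largest eigenvalue to the smallest. Its finite-dimensional counterpart is $a(s_i)=n\,s_i(v_i^\top\theta_*)^2$.

**Proposition 4.** *For every spectrum, noise level and $\gamma>1$, we have $N_r(E)\le N_r(a)$ for all $r\ge1$.*

*If $a$ is monotone, or first nonincreasing and then nondecreasing, then $E$ is either increasing or U-shaped. It is U-shaped if*
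$$
\int s\,d\rho(s)>\gamma\,(\sigma^2+|\rho|)\int s\,d\mu(s),\tag{6}
$$
*and increasing if the strict reverse inequality holds.*

**Proof.** We show that every zigzag that ends low and is followed by $E$ is followed by $a$. By continuity, we may assume that the points used by $E$ have $\delta>0$. For $\eta>0$, let
$$
G(u)=g_0+\tilde\rho\{s:\log(s+c)\le u\},\qquad H(u)=\eta+\tilde\mu\{s:\log(s+c)\le u\}.
$$
By Eq. (2), $\mathbb E\,G(u+\Lambda)=g(e^u)$ and $\mathbb E\,H(u+\Lambda)=\eta+h(e^u)$. For small $\eta$, their ratio follows the zigzag when read in order of decreasing $u$. By Prop. 2(ii), so does $G/H$.

Since $d\tilde\rho=a\,d\tilde\mu$, the ratio $G/H$ is a one-sided average of the profile $a$, extended by a point of mass $\eta$ and value $g_0/\eta$ at $u=-\infty$. By Prop. 2(i), the extended profile follows the zigzag. The added point comes last, and for small $\eta$ its value is too large to serve for a low term. Thus $a$ itself follows the zigzag, which proves $N_r(E)\le N_r(a)$.

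Under the second assumption, $a$ follows no low-high-low zigzag, so $E$ is quasi-convex. As $E$ is analytic on $(0,1)$ and diverges at $1$, it is increasing or U-shaped. Finally, expanding Eq. (1) in powers of $1/\kappa_\delta$ gives
$$
E'(0)=\sigma^2+|\rho|-\frac{\int s\,d\rho}{\gamma\int s\,d\mu},
$$
whose sign gives the last claim. ∎

The bound is attained for every finite positive profile $a_1,\dots,a_p$. Place it on the eigenvalues $s_j=T^{2(p-j)}$, with $\tilde\mu$-masses proportional to $\sqrt{s_j}$ and $\sigma=0$. Letting $c\to0$ and then $T\to\infty$ gives $g(s_j)/h(s_j)\to a_j$ for all $j$.

When neither the profile nor $K$ is restricted, the only remaining constraint is that $L$ is nonincreasing.

**Proposition 5.** *Fix $\gamma>1$. Every continuous nonincreasing $\ell:[0,1]\to\mathbb R_+$ is a uniform limit of functions $L$ with $|\rho|=\ell(0)$. For given $\sigma^2>0$ and $|\rho|$, and $D\ge1$, there is a problem with $N_r(E)\ge D$ if and only if $r^D<1+|\rho|/\sigma^2$.*

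**Proof.** Take eigenvalues $s_j=T^{p+1-j}$ for $j=1,\dots,p+1$. For $j\le p$, give $s_j$ the $\gamma\mu$-mass $1/p$ and the $\rho$-mass $\ell(\frac{j-1}p)-\ell(\frac jp)$. Give $s_{p+1}$ the masses $\gamma-1$ and $\ell(1)$.

As $T\to\infty$, every limit point of the vector $\big(s_l/(s_l+\kappa_\delta)\big)_l$ has the form $(1,\dots,1,*,0,\dots,0)$. At $\delta=j/p$, the equation for $\kappa_\delta$ forces it to consist of $j$ ones followed by zeros. Hence $L(j/p)\to\ell(j/p)$. Monotonicity and a large $p$ give the first claim.

Across each descent, $\sigma^2+L$ is divided by more than $r$. Since it is nonincreasing with values in $[\sigma^2,\sigma^2+|\rho|]$, the condition is necessary. Conversely, let $\sigma^2+\ell$ drop by the factor $(1+|\rho|/\sigma^2)^{1/D}$ on each of $D$ short intervals starting at $\delta=1-(2r)^{-j}$, $0\le j<D$, and be constant elsewhere. The first claim then provides the problem. ∎

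## 5 The role of the condition number

The constructions above send $K$ to infinity. We now determine how large it has to be.

### 5.1 Exact threshold

Let $K_*=(K+c)/(1+c)<K$, which bounds the condition number of $\Sigma+\kappa_1I$.

**Proposition 6 (main result).** *Let $r>1$, $K>1$ and $D\ge1$. There is a problem with spectrum in $[1,K]$ and $N_r(E)\ge D$ if and only if*
$$
(2D-1)\,M(r)<M(K).\tag{7}
$$
*Moreover, every problem with $N_r(E)\ge D$ satisfies the stronger inequality $(2D-1)M(r)<M(K_*)$.*

**Proof.** Let $j=2D-1$. For necessity, we compare the curve with an equioscillating function, as is classical in the theory of $n$-widths [16]. For sufficiency, we realize that function as a limit of risk curves.

**Necessity.** Assume that $N_r(E)\ge D$ and $jM(r)\ge M(K_*)$. Take $F$ from Prop. 3 with $A=1+c$ and $B=K+c$. Then $\bar r\le r$, so $0\le\log F\le\log r$ on $[0,\infty]$. We also have
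$$
\log F(x)=\int\frac{\xi^*(t)}{t+x}dt,
$$
where $\xi^*=(-1)^{i-1}$ on $(t_i,t_{i-1})$ and $\xi^*=0$ elsewhere.

Let $\psi=\log(Fg/h)$ and $\zeta=\xi+\xi^*$, with $\zeta$ set to zero at the points $t_i$ and beyond $B$. By Eq. (4),
$$
-x\,\psi'(x)=\int_0^\infty\frac{x\,\zeta(t)}{(t+x)^2}\,dt=\mathbb E\,\zeta(xe^{\Lambda}).\tag{8}
$$
Since $|\xi|\le1$, on each $(t_i,t_{i-1})$ the function $\zeta$ is zero or has the sign of $\xi^*$. On $(0,A)$ it is nonnegative by Prop. 1. This agrees with its sign on the adjacent interval $(t_j,t_{j-1})$, because $j$ is odd. Thus $\zeta$ cannot take strictly alternating signs at $j+1$ points.

Now take the $2D$ points in the definition of $N_r(E)$, with $u_1>0$ by continuity. As $E$ diverges at $1$, we may add a last point where $E>rE(u_D')$. The $2D$ successive increments of $\log E$ alternate in sign and exceed $\log r$ in absolute value. Adding $\log F$ does not change their signs. By the mean value theorem, $\psi'$ takes strictly alternating signs at $2D=j+1$ points.

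By Eq. (8) and Prop. 2(ii), with $H=1$ and a zigzag of small terms $\pm\epsilon$, the same is true of $\zeta$. This is a contradiction.

**Sufficiency.** Assume Eq. (7), and take $F$ from Prop. 3 with $A=1$ and $B=K$, so that $\bar r>r$. Define
$$
g^\circ(x)=x\,\frac{\prod_{i=1}^{D-1}(x+t_{2i-1})}{\prod_{i=0}^{D-1}(x+t_{2i})},\qquad
h^\circ(x)=x\,\frac{\prod_{i=1}^{D-1}(x+t_{2i})}{\prod_{i=1}^{D}(x+t_{2i-1})},\tag{9}
$$
so that $g^\circ/h^\circ=1/F$. The zeros and poles of $g^\circ/x$ interlace, and so do those of $h^\circ/x$. Their residues are therefore positive, and they sum to one. This gives probability measures $\rho^\circ$ and $\mu^\circ$ on $[1,K]$ with
$$
g^\circ(x)=\int\frac{x\,d\rho^\circ(s)}{s+x},\qquad h^\circ(x)=\int\frac{x\,d\mu^\circ(s)}{s+x}.
$$
Consider the problem with $\tilde\rho=\rho^\circ$, $\tilde\mu=\mu^\circ$, $\sigma=0$ and $c>0$. As $c\to0$, its curve $g/h$ converges to $1/F$ pointwise on $(0,\infty]$.

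As $x$ decreases, $1/F$ falls $D$ times from $1$ to $1/\bar r$, and returns to $1$ in between. The last minimum is at $x=0$, and we replace it by a small $x>0$. Since $\bar r>r$, we get $N_r(E)\ge D$ for all small $c$. ∎

A few comments are in order.

- The maximal value of $N_r(E)$ is the integer nearest to $M(K)/(2M(r))$, with ties rounded down. For large $K$, each further descent multiplies the required condition number by about $e^{2\pi M(r)}$. This is $e^{2\pi}\approx535$ for $r=2$.
- The case $D=1$ says that, before the threshold, adding projections never divides the test error by more than $K_*$.
- The extremal problems have $2D$ distinct eigenvalues, which alternately carry the signal and the dimension. As all inequalities are strict, we may add a little noise and give every eigenvalue a positive fraction of the dimension.
- The construction takes $\gamma$ close to $1$. The next result shows that this cannot be avoided for large $D$.

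### 5.2 Fixed ratio of dimensions

**Proposition 7.** *Fix $\gamma>1$ and $r>1$. Among problems with this $\gamma$ and $N_r(E)\ge D$, let $K(D)$ and $K_*(D)$ be the infima of $K$ and of $K_*$. As $D\to\infty$, we have $\frac1D\log K_*(D)\to2\pi M(r)$, and*
$$
2\pi M(r)+\log r\ \le\ \liminf\frac{\log K(D)}{D}\ \le\ \limsup\frac{\log K(D)}{D}\ \le\ 3\pi M(r).
$$

**Proof.** *Lower bounds.* The bound on $K_*$ follows from Prop. 6. By Prop. 1,
$$
\Big(\log\frac gh\Big)'(x)\le-\frac1x+\frac{2}{x+c},
$$
so $g/h$ is decreasing on $(0,c]$. The point $u_D$ therefore has $x>c$. Each of the $D-1$ rises before it divides $h=1-\delta$ by more than $r$. Using Eqs. (2) and (3),
$$
r^{1-D}\ge h(c)\ge\frac{\gamma-1}{1+2c}.
$$
Hence $K-1=(1+c)(K_*-1)\ge\frac12(\gamma-1)r^{D-1}(K_*-1)$.

*Upper bounds.* Fix $\bar r>r$, and define $K_0$ by $M(K_0)=(2D-1)M(\bar r)$. Take $F,g^\circ,h^\circ,\rho^\circ,\mu^\circ$ on $[1,K_0]$ as in Eq. (9). Since $g^\circ h^\circ=x^2/((x+1)(x+K_0))$ and $F(0)=\bar r$,
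$$
I:=\int\frac{d\mu^\circ(s)}{s}=(h^\circ)'(0)=\sqrt{\bar r/K_0}\le1.
$$
Let $0<\epsilon<\min(1,\gamma-1)$ and $T\ge1$. Take $c=\epsilon T$ and $\sigma=0$. Let $\tilde\rho$ be $\rho^\circ$ dilated by $T$. Let $\tilde\mu$ be $(1-\epsilon I)\mu^\circ$ dilated by $T$, plus a mass $\epsilon I$ at $1$.

By Eq. (3), the ratio of dimensions is $1+\epsilon I(1-\epsilon I)+\epsilon^2IT$. It is less than $\gamma$ at $T=1$, and so equals $\gamma$ for some $T\le(\gamma-1)\sqrt{K_0}/\epsilon^2$. The resulting problem has $K=TK_0$ and $K_*\le1+K_0/\epsilon$.

We have $h^\circ(y)\ge\frac{y}{1+y}I$ and $g^\circ(y)\ge\frac{y}{1+y}\int d\rho^\circ/s$. It follows from Eq. (2) that, for $y\ge\sqrt\epsilon$, both $g(Ty)/g^\circ(y)$ and $h(Ty)/h^\circ(y)$ lie in $\big[\frac{1-\epsilon}{1+\epsilon},\,1+2\sqrt\epsilon\big]$.

Furthermore, $|(\log F)'|\le1$ on $\mathbb R_+$. The extremal points of $F$ other than $0$ are thus at least $\log\bar r$, and $F(\sqrt\epsilon)\ge\bar re^{-\sqrt\epsilon}$. So $N_r(E)\ge D$ for some $\epsilon$ that does not depend on $D$.

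We obtain $K_*=O(K_0)$ and $K=O(K_0^{3/2})$, with $\log K_0\sim2\pi M(\bar r)D$. It remains to let $\bar r$ decrease to $r$. ∎

### 5.3 Descents of arbitrarily small depth

Without a depth requirement, the count is much larger. The proof is in Appendix A.2.

**Proposition 8.** *Over all problems with given $\gamma>1$ and $K>1$,*
$$
\Big\lfloor\frac18\sqrt{\frac{K-1}{\gamma}}\Big\rfloor\ \le\ \max N_1(E)\ \le\ \frac12+\frac32\sqrt{1+\frac{K}{\gamma-1}}.
$$

## 6 Finite samples

Since [3, Prop. 4] holds at any finite set of values of $\delta$, the descents constructed above appear almost surely in the actual curve for large $n$. Upper bounds on the number of descents require uniform convergence, which we establish for Gaussian inputs.

**Proposition 9.** *Assume (A1)–(A4) with $Z$ Gaussian, and let $S_m$ consist of the first $m$ columns of one matrix $S\in\mathbb R^{d\times n}$. For $0\le m\le n-2$, let $E_n(m)$ be the test error with projections $S_m$, averaged over the training set. Almost surely, $E_n(m)/E(\frac m{n-1})\to1$ uniformly in $m$. Consequently, for $1\le r'<r$ and $n$ large enough,*
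$$
N_r(E)\le N_r(E_n)\le N_{r'}(E).
$$

**Proof.** Almost surely, $S$ has full column rank for large $n$. Given $S$, the residual of the best linear predictor based on the projected input is independent of that input. Its variance is $\sigma^2+L_{n,m}$, where
$$
L_{n,m}=\theta_*^\top\big(\Sigma-\Sigma S_m(S_m^\top\Sigma S_m)^{-1}S_m^\top\Sigma\big)\theta_*.
$$
The formula for ordinary least squares with Gaussian design [7] gives
$$
E_n(m)=\frac{\sigma^2+L_{n,m}}{1-m/(n-1)}.
$$
The proof of [3, Prop. 4] shows that $L_{n,m}\to L(\delta)$ almost surely when $m/n\to\delta$. That step involves only $S$ and $\Sigma$, so it holds for all $\delta\in(0,1]$.

The sequence $L_{n,m}$ is nonincreasing in $m$, starts at $\theta_*^\top\Sigma\theta_*\to L(0)$, and has a continuous limit. The convergence is therefore uniform. We conclude using $\sigma^2+L\ge g_0>0$. ∎

## 7 Numerical illustrations

The values in this section come from the closed forms above, not from simulations.

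**Thresholds.** The table gives the condition number that must be exceeded, according to Eq. (7).

| Swings larger than | Double descent ($D=1$) | Triple ($D=2$) | Quadruple ($D=3$) |
|---|---|---|---|
| $r=1.01$ | $1.01$ | $3.97$ | $50.5$ |
| $r=1.1$ | $1.1$ | $20.7$ | $953$ |
| $r=2$ | $2$ | $775$ | $4.15\times10^5$ |

**A triple descent.** Use the rounded points $(t_0,t_1,t_2,t_3)=(1000,150,7,1)$ in Eq. (9). The signal sits on the eigenvalues $1000$ and $7$, and the dimension on $150$ and $1$. As $\gamma\to1$, the curve tends to
$$
\frac{(x+150)^2(x+1)}{(x+1000)(x+7)^2}.
$$
Its values at $x=\infty,\,150,\,6,\,0$ are approximately $1,\ 0.479,\ 1.002,\ 0.459$.

**Isotropic targets.** The experiments of [3] draw $\theta_*$ isotropically, which corresponds to the monotone profile $a(s)\propto s$. By Prop. 4, no spectrum could have produced a second valley in the limit. In finite dimension, Eq. (6) reads
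$$
n\,\theta_*^\top\Sigma^2\theta_*>(\sigma^2+\theta_*^\top\Sigma\theta_*)\operatorname{tr}\Sigma.
$$
For the bias curves of [3], with $n=200$ and $d=400$, the right side equals $1$. The left side is $1/2$ for the isotropic covariance. For eigenvalues proportional to $1/k$ and equal squared coefficients, it is about $7.6$. This matches the increasing curve and the U reported there.

## 8 Conclusion

For regression on random projections, each descent before the threshold requires a descent of the target profile, and there are exact thresholds for the signal-to-noise ratio and for the condition number. The condition-number threshold is exact when $d/n$ is free. At fixed $d/n$, we found the exact growth rate for $\Sigma+\kappa_1I$, but only the two-sided bound of Prop. 7 for $\Sigma$ itself. Other open directions are bounds valid at every finite $n$, and the effect of a fixed ridge penalty, for which the effective regularization is described in [10].

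## Appendix A: Remaining proofs

### A.1 Proof of Proposition 3

The Schwarz–Christoffel integral of $(w(w-1)(t-w))^{-1/2}$ maps the upper half-plane onto a rectangle. By Gauss's formula, the images of $[1,t]$ and $[0,1]$ have lengths $\pi/\mathrm{AGM}(\sqrt t,1)$ and $\pi/\mathrm{AGM}(\sqrt t,\sqrt{t-1})$. There is thus a conformal map $\Phi_t$ from $(0,M(t))\times(0,1)$ onto the upper half-plane that sends the corners $\mathrm i,\,0,\,M(t),\,M(t)+\mathrm i$ to $0,\,1,\,t,\,\infty$.

By Schwarz reflection, $\Phi_t$ extends meromorphically to $\mathbb C$. The extension is real or infinite on the grid generated by the rectangle, and locally two-to-one at its vertices.

The rectangle for $B/A$ consists of $j$ adjacent copies of the rectangle for $\bar r$. So $f=\Phi_{\bar r}\circ\Phi_{B/A}^{-1}$ is meromorphic on the upper half-plane. As a map to the Riemann sphere, it is continuous up to the boundary, where it is real or infinite. By reflection, $f$ is rational.

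The bottom side of the rectangle corresponds to $w\in[1,B/A]$. Along it, $f$ travels monotonically $j$ times between $1$ and $\bar r$, starting from $f(1)=1$.

All zeros and poles come from the points $lM(\bar r)+\mathrm i$, $0\le l\le j$, on the top side. They alternate, and they are double except at the two corners. Hence, for some $0<w_1<\dots<w_{j-1}$,
$$
f(w)=Cw\prod_{l=1}^{j-1}(w+w_l)^{2(-1)^l}.
$$
Substituting $w=(x+B)/(x+A)$ gives $F$, with $t_l=(B+w_lA)/(1+w_l)$. The constant is fixed by $F(\infty)=f(1)=1$. ∎

### A.2 Proof of Proposition 8

**Upper bound.** We count critical points with Blaschke factors, much as one counts real zeros of polynomials with bounded coefficients [6].

Measure $x$ and $t$ in units of $c$, and let $B=1+K/c$. Put $z^2=B\frac{x+1}{x+B}$ and $\tau=B\frac{t-1}{B-t}$. Then $x>0$ corresponds to $z\in(1,\sqrt B)$, and Eq. (4) becomes
$$
\log E=\mathrm{const}+\log\frac{z^2}{z^2-1}+\int_0^\infty\xi(t(\tau))\Big(\frac1{\tau+z^2}-\frac1{\tau+B}\Big)d\tau .
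$$
The critical points of $E$ are thus zeros of
$$
\Psi(z)=1+(z^2-1)J(z),\qquad J(z)=\int_0^\infty\frac{z^2\,\xi(t(\tau))}{(\tau+z^2)^2}\,d\tau,
$$
which is holomorphic on $\operatorname{Re}z>0$.

With $\alpha=\arg z$, we have $|J(z)|\le2\alpha/\sin2\alpha\le\pi|z|/(2\operatorname{Re}z)$. Hence $\Psi(z)/z^3$ is bounded on $\operatorname{Re}z\ge1/2$. On the boundary line, $|z-1|=|z|\ge1/2$ and $|z+1|\le3|z|$, so $|\Psi(z)/z^3|\le8+3\pi<e^3$.

Let $z_1,\dots,z_k$ be distinct zeros in $(1,\sqrt B)$. The factors $(z-z_l)/(z+z_l-1)$ have modulus one on the boundary line. We divide $\Psi(z)/z^3$ by their product and apply the maximum principle at $z=1$:
$$
1=\Psi(1)\le e^3\prod_l\Big(1-\frac1{z_l}\Big)\le e^{3-k/\sqrt B}.
$$
So $k\le3\sqrt B$. Together with the final rise, $D$ descents give at least $2D-1$ critical points. The bound follows from $c\ge\gamma-1$.

**Lower bound.** Let $D\ge1$ with $K\ge1+64\gamma D^2$, and let $p=2D-1$. For $c>0$, let $A=1+c$, and for $0\le k\le p$ let
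$$
s_k=1+8Ak^2,\qquad t_k=s_k+c=A(1+8k^2).
$$
The numbers $\lambda_k=\prod_{l\ne k}t_l/(t_l-t_k)$ do not depend on $c$. We have $\lambda_0=\prod_{k=1}^p\big(1+\frac1{8k^2}\big)\in[1,1.23]$ and, for $k\ge1$,
$$
|\lambda_k|\le\frac{\lambda_0}{8k^2}\cdot\frac{2\,(p!)^2}{(p-k)!\,(p+k)!}\le\frac{\lambda_0}{4k^2}.
$$
Choose distinct $y_0,\dots,y_p>0$ so large that $\beta_k=\lambda_k\prod_l\big(1+\frac{1+8k^2}{y_l}\big)$ satisfies $|\beta_k|\le2|\lambda_k|$ for all $k$. Then $\sum_{k\ge1}|\beta_k|\le\lambda_0\le\beta_0$. Partial fractions give
$$
f(x):=\prod_{l=0}^p\frac{1-x/(Ay_l)}{1+x/t_l}=1-\sum_{k=0}^p\beta_k\frac{x}{x+t_k}.
$$
Let $\beta_k^\pm$ be the positive and negative parts of $\beta_k$, and let $W=\sum_k\beta_k^+\le2\beta_0$. Give $s_k$ the $\tilde\mu$-mass $\beta_k^+/W$ and the $\tilde\rho$-mass $\beta_k^-/W$. Take
$$
\sigma^2=\frac1W\Big(1-\sum_k\frac{c\,\beta_k^-}{s_k}\Big),
$$
which is positive because $c/s_k\le1/8$ for $k\ge1$.

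Then $g_0=1/W$ and $g-h=f/W$. Thus $E-1$ changes sign $2D$ times and is positive at both ends, so $N_1(E)\ge D$.

Finally, the ratio of dimensions in Eq. (3) is continuous in $c$ and tends to $1$ as $c\to0$. It is at least $1+c/2$, since $\tilde\mu(\{1\})\ge1/2$. It therefore equals $\gamma$ for some $c\le2(\gamma-1)$. For this $c$, the largest eigenvalue is at most $1+16\gamma p^2\le K$. ∎
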